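# Limits of Approximating MAP by Calls to an Inference Engine

Claude

*Autonomous unpublished manuscript*

## Abstract

Park's framework for approximating MAP pairs an optimizer over the MAP variables with an inference engine. We ask how well any optimizer can do if it sees the network only by entering evidence on the $n$ binary MAP variables and reading exact answers. Our lower bounds allow real network parameters and use no complexity assumption.

With ordinary (hard) evidence, almost nothing can be guaranteed. For every randomized method making $T$ calls, there is a polytree of size $\mathrm{poly}(n,T)$ whose MAP instantiation has posterior at least $n^{-O(\log T)}$, but on which the method usually returns posterior at most $3\cdot2^{-n}$. For $T$ polynomial in $n$, the loss is a factor $2^{n-O(\log^2 n)}$. This holds even if MPE calls are allowed.

With soft evidence, much more is possible. If the MAP instantiation has posterior $q$, then $O(n^3)$ calls find one of posterior at least $q^2/(8(n+1))$, with probability at least $2/3$, on every network. No method making $\mathrm{poly}(n)$ calls can lower the exponent 2. For $T$ between a constant times $n^4$ and $2^n$, the best approximation ratio with $T$ soft calls is $\sqrt{2^n/T}$, up to factors polynomial in $n$.

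## 1 Introduction

Given a Bayesian network, evidence $\mathbf e$ and a set of MAP variables, MAP asks for an instantiation $x$ of those variables that maximizes $\Pr(x\mid\mathbf e)$. All other unobserved variables are summed out. If they are maximized as well, the problem is called MPE.

Park [15] showed that MAP is hard even on polytrees, where inference is easy. Park and Darwiche [16] and de Campos [7] strengthened this to NP-hardness of approximation within $2^{N^\epsilon}$, for any $\epsilon<1$, on polytrees and trees of size $N$. Park therefore proposed a general framework in which an optimizer searches over the MAP variables and obtains probabilities from an inference engine. Genetic search [8], local search [15, 16] and annealing [19] are used in this way.

The hardness results leave open what such a method can achieve when a good explanation exists. Let $q$ be the largest posterior of an instantiation of the $n$ binary MAP variables. Pruned enumeration finds the optimum with $O(n/q)$ calls [3], and assigning the variables greedily gives posterior at least $2^{-n}$. We know of no earlier guarantee for polynomially many calls, on general networks, that is substantially better than combining these two.

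We show that the answer depends on the kind of evidence the optimizer enters. The table gives our bounds on the best worst-case approximation ratio with $T$ calls. Here $Cn^4\le T\le 2^n$ for a constant $C$, and a randomized method must succeed with probability $2/3$.

| Method | Lower bound | Upper bound |
|---|---|---|
| Deterministic, hard or soft evidence | $\Omega(2^n/T)$ | $O(n2^n/T)$ |
| Randomized, hard evidence | $2^n/n^{O(\log T)}$ | $O(n2^n/T)$ |
| Randomized, soft evidence | $\Omega(n^{-1/2}\sqrt{2^n/T})$ | $O(n^{5/2}\sqrt{2^n/T})$ |

The first row is elementary. The second covers Park's algorithm, and every variant obtained by changing its search rule or asking for other marginals of the MAP variables. The upper bound in the third row comes from a new algorithm. It approximates the optimal negative log posterior within a factor 2, plus an additive $O(\log n)$, on any network for which exact inference is available.

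Section 2 defines the model and proves the lower bounds. All of them use the polytree topology of Park's hardness proof. Section 3 gives the algorithms.

## 2 Complexity of MAP by Inference Calls

We first describe the model and the networks, and settle the deterministic case. We then give a general way of hiding a probable instantiation, and apply it to hard and to soft evidence.

### 2.1 The Model

The MAP variables $X_1,\dots,X_n$ take values in $\{-1,1\}$. We assume $n\ge3$ and $2\le T\le2^n$, and logarithms are to base 2. Write
$$f(x)=\Pr(x,\mathbf e),\qquad p(x)=\Pr(x\mid\mathbf e),\qquad q=\max_x p(x).$$
The ratio achieved by an output $x$ is $q/p(x)$. For real functions on $\{-1,1\}^n$ we use
$$\langle v,g\rangle=\sum_x v(x)g(x),\qquad \|v\|_\ell=\Big(2^{-n}\sum_x|v(x)|^\ell\Big)^{1/\ell}.$$
Thus the inner product is a sum, while the norms are averages. The indicator of a point $z$ is $\mathbf 1_z$.

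A *call* specifies a function $\lambda(x)=\prod_i\lambda_i(x_i)$ with all $\lambda_i\ge0$, and receives $\langle\lambda,f\rangle$. The call is *hard* if every $\lambda_i$ takes values in $\{0,1\}$, so that it asks for the probability of a partial instantiation together with $\mathbf e$. A general call is *soft*.

Elimination and join tree algorithms answer both kinds at the cost of one propagation, since the $\lambda_i$ are simply their evidence indicators. For general representations of distributions, the two kinds of marginalization are distinguished in [5].

We also allow *MPE calls*. Such a call returns the maximum of $\lambda(x)\Pr(x,y,\mathbf e)$ over complete instantiations $(x,y)$, and the lexicographically first $x$ that attains it.

A *method* makes at most $T$ calls, adaptively, and outputs an instantiation. It may use random bits and unlimited computation, and it may know the graph. It may not read the conditional probability tables (CPTs) or ask about non-MAP variables. So the approximation scheme of [7] and the variational methods of [12] are outside the model.

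On a polytree, belief propagation is exact. The score, the posteriors of the MAP variables and their retracted marginals can all be obtained from $O(n)$ hard calls. Hence $I$ iterations of Park's algorithm, with either of its initializations, amount to a method with $O(nI)$ hard calls.

Parameters and answers are real numbers. Some such convention is needed, because one exact soft answer can encode a whole table of bounded precision. If the engine is allowed any positive relative error, our networks can be made rational: round their parameters finely enough and keep the original answers.

We say that a method *misses a peak of height $a$* on a network if there is an instantiation $z$ such that

- $p(z)\ge a$;
- $p(x)\le3\cdot2^{-n}$ for all $x\ne z$; and
- the method outputs $z$ with probability less than $1/4$.

Its ratio is then at least $a2^n/3$, with probability more than $3/4$.

### 2.2 Chains and Deterministic Methods

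A *chain* is a network with the topology of Figure 3 in [15]. Its roots are $S_0$ and the MAP variables, and the MAP variables have uniform priors. For $i\ge1$, the parents of $S_i$ are $S_{i-1}$ and $X_i$. The variable $S_n$ is binary, and the evidence is that $S_n$ accepts.

A chain *computes* the function $h(x)=\Pr(\mathbf e\mid x)$. We say it has $w$ states if every $S_i$ has at most $w$ states. Two states suffice to compute $\mathbf 1_z$. If $w$ states suffice for $h$, they also suffice for $1-h$.

A network *represents* a function $G$ if, for every $x$,
$$f(x)=2^{-2n-2}G(x)\qquad\text{and}\qquad\max_y\Pr(x,y,\mathbf e)=2^{-2n-2}.$$
On such networks the answer to an MPE call depends only on $\lambda$. We can therefore ignore MPE calls, and regard every other call as returning $\langle\lambda,G\rangle$.

**Lemma 1** *Let $h_1,\dots,h_m$ be computed by chains with $w$ states. Let $a_j\ge0$ satisfy $\sum_ja_j\le3\cdot2^n$. Then a chain with $4mw+2$ states represents $1+\sum_ja_jh_j$.*

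*Proof:* Put $c=2^{-n-2}$. With probability $c$, the variable $S_0$ enters a special state that leads deterministically to acceptance. With probability $ca_j$, it starts the chain for $h_j$. The remaining probability goes to a state that leads to rejection. This gives the required $f$.

Within the chains for the $h_j$, let each of $S_0,\dots,S_{n-1}$ also carry a fresh uniform label with four values. The labels do not change $f$. Given $x$, each accepting path other than the special one now has probability at most $3c\,2^n4^{-n}<c$. So the special path is the best completion of every $x$. □

**Theorem 2** *For every deterministic method with $T$ soft calls, there is a chain with $O(T)$ states on which $q\ge1/(2T+4)$ and the output has posterior $2^{-n}$.*

*Proof:* Answer all calls as if $G$ were the constant 2, and let $\hat x$ be the output. Consider the at most $T+2$ functions consisting of the calls, the constant 1 and $\mathbf 1_{\hat x}$. By Carathéodory's theorem for cones, there is a function $\mu\ge0$, supported on at most $T+2$ points, whose inner products with these functions equal those of the constant 1.

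In particular $\sum_x\mu(x)=2^n$ and $\mu(\hat x)=1$. Use Lemma 1 to represent $G=1+\mu$. The method receives the same answers and outputs $\hat x$. Since $\sum_xG(x)=2^{n+1}$ and $\max\mu\ge2^n/(T+2)$, both claims follow. □

### 2.3 Hiding a Peak

The preceding argument chooses the network after seeing the calls, so it fails against randomized methods. A random peak on a flat background also fails, since the single-variable marginals reveal it. We need a random background that disturbs every linear combination of answers the method can form.

Fix a kind of call, hard or soft. Let $V_T$ be the set of all real linear combinations of at most $T$ calls of that kind. The next proof is a standard argument for adaptive Gaussian measurements; compare [2].

**Lemma 3** *Let $\varphi_1,\dots,\varphi_R$ satisfy $\sum_r|\varphi_r(x)|\le1$ for all $x$. Suppose that, for some $\ell\in\{1,2\}$ and $\kappa>0$,*
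$$\Big(\sum_r\langle v,\varphi_r\rangle^2\Big)^{1/2}\ge\kappa\|v\|_\ell\qquad\text{for all }v\in V_T.\tag{1}$$
*Put $\sigma=(2\ln(40R))^{-1/2}$ and $A=\sigma\kappa/(5T^{1/\ell})$. Then $A\le2^n$. For every method with $T$ calls, there are $z$ and $\gamma\in[-1,1]^R$ such that the method misses a peak of height $A2^{-n-2}$ on any chain representing*
$$G=2+\sum_r\gamma_r\varphi_r+A\mathbf 1_z.$$

*Proof:* Taking $v=1$ in (1) gives $\kappa\le2^n$, and so $A\le2^n$.

Choose $z$ uniformly, and choose the $\gamma_r$ independently from $N(0,\sigma^2)$. Fix the method's random bits. On answers that no network could give, let it behave arbitrarily within its $T$ calls. We compare its run on $G$ with a *null run* on $G-A\mathbf 1_z$. In the null run, $z$ is independent of everything the method sees.

A call in the span of earlier calls gives no information, so we omit it. Apply Gram–Schmidt to the remaining calls, using the form $\sum_r\langle u,\varphi_r\rangle\langle v,\varphi_r\rangle$. By (1), this form is positive definite on their span. We obtain functions $v_j\in V_T$, each determined by the earlier answers, such that the vectors $b_j=(\langle v_j,\varphi_r\rangle)_r$ are orthonormal. By (1) again, $\|v_j\|_\ell\le1/\kappa$.

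Given the earlier answers, the $j$th answer is equivalent to
$$\langle v_j,G-2\rangle=\gamma\cdot b_j+Av_j(z).$$
Condition on $z$ and the earlier answers. Since $b_j$ is orthogonal to its predecessors, $\gamma\cdot b_j$ has distribution $N(0,\sigma^2)$. So the displayed quantity has distribution $N(Av_j(z),\sigma^2)$, while its null counterpart has distribution $N(0,\sigma^2)$.

Let $\Delta$ be the total variation distance between the two joint distributions of $z$ and the answers. The expectations below refer to the null run.

If $\ell=1$, coupling the runs one step at a time gives
$$\Delta\le\mathbb E\sum_j\frac{A|v_j(z)|}{2\sigma}\le\frac{TA}{2\sigma\kappa}=\frac1{10}.$$
If $\ell=2$, the chain rule shows that the relative entropy of the null run with respect to the other run is
$$\mathbb E\sum_j\frac{A^2v_j(z)^2}{2\sigma^2}\le\frac{TA^2}{2\sigma^2\kappa^2}=\frac1{50}.$$
Pinsker's inequality again gives $\Delta\le1/10$.

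In either case the method outputs $z$ with probability at most $2^{-n}+1/10$. This remains true after averaging over its random bits.

With probability at least $19/20$, all $|\gamma_r|\le1$. Since $(1/8+1/10)/(19/20)<1/4$, there are such a $\gamma$ and a $z$ for which the method outputs $z$ with probability less than $1/4$. For this choice, $1\le G-A\mathbf 1_z\le3$. Hence $2^n\le\sum_xG(x)\le4\cdot2^n$, and the bounds on $p$ follow. □

To keep the network small, we need few functions $\varphi_r$, each computed with few states. We obtain them by sampling, using two known facts.

- A family of sets defined by one polynomial inequality of degree $d$, with $m$ real parameters, has VC dimension $O(m\log(2d))$ [9].
- For any distribution and any family of VC dimension $D\ge1$, there is a sample of size $O(D)$ whose frequencies approximate the probabilities of all the sets within $1/80$ [18].

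**Lemma 4** *Let $\psi$ be a random function such that $(1+\psi)/2$ is always computed by a chain with $w\ge2$ states. Let $\ell\in\{1,2\}$ and $\beta>0$. Suppose that for each $v\in V_T$,*
$$|\langle v,\psi\rangle|\ge\beta\|v\|_\ell\quad\text{with probability at least }1/40.\tag{2}$$
*Then every method with $T$ calls misses a peak of height*
$$\Omega\!\left(\frac{\beta\,2^{-n}}{n^2\,T^{1/\ell+1/2}}\right)$$
*on some chain with $O(wnT\log n)$ states.*

*Proof:* Consider the sets $\{\psi:\langle v,\psi\rangle^2\ge\theta\}$, for $v\in V_T$ and real $\theta$. They are defined by an inequality of degree $O(n)$ with $O(nT)$ parameters. By the two facts above, there are $\psi_1,\dots,\psi_R$, with $R=O(nT\log n)$, such that for every $v\in V_T$ at least $R/80$ of them satisfy the inequality in (2).

Thus (1) holds with $\varphi_r=\psi_r/R$ and $\kappa=\beta/\sqrt{80R}$. Since $T\le2^n$, we have $\sigma=\Omega(n^{-1/2})$. Lemma 3 now gives the stated height.

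With $h_r=(1+\psi_r)/2$, the resulting function is
$$G=1+\frac1R\sum_r\big[(1+\gamma_r)h_r+(1-\gamma_r)(1-h_r)\big]+A\mathbf 1_z.$$
The weights after the initial 1 are nonnegative and sum to $2+A$. So Lemma 1 applies. □

### 2.4 Results for Hard Evidence

A nonzero hard call is the indicator of a subcube. Every function on the cube has a unique multilinear expansion
$$v(x)=\sum_{J\subseteq\{1,\dots,n\}}\hat v(J)\prod_{i\in J}x_i.$$
The main step is to show that a combination of few subcubes is controlled by its coefficients of low degree. The weights in the combination are unrestricted. This matters, because a method with exact answers can exploit arbitrarily fine cancellation.

**Lemma 5** *Let $k\ge0$, and let $v$ be a linear combination of fewer than $(3/2)^{k+1}$ subcube indicators. Then*
$$\|v\|_1\le c(n,k)\max_{|J|\le k}|\hat v(J)|,\qquad\text{where }c(n,k)=\sum_{j=0}^k2^j\binom nj\le(2n+1)^k.$$

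*Proof:* We use induction on $n$, starting from the immediate case $n=0$. We also allow $k=-1$, where $v=0$ and $c(n,-1)=0$.

Let $B$ denote the maximum in the statement. Write $v=a+x_nb$, where $a$ and $b$ are functions of the other variables. At each point,
$$\frac{|a+b|+|a-b|}{2}=\max(|a|,|b|)\le|a|+\min\big(|a+b|,\,|a-b|,\,|b|\big).$$
Averaging gives
$$\|v\|_1\le\|a\|_1+\min\big(\|a+b\|_1,\,\|a-b\|_1,\,\|b\|_1\big).\tag{3}$$

The function $a$ is a combination of no more subcubes than $v$, and its coefficients are among those of $v$. Hence $\|a\|_1\le c(n-1,k)B$.

Each subcube of $v$ contributes nothing to one of the three functions in the minimum:

- if it requires $x_n=-1$, it contributes nothing to $a+b$;
- if it requires $x_n=1$, it contributes nothing to $a-b$;
- if it leaves $x_n$ free, it contributes nothing to $b$.

So one of the three is a combination of at most two thirds as many subcubes, which is fewer than $(3/2)^k$. Its coefficients of degree at most $k-1$ are bounded by $2B$. Its norm is therefore at most $2c(n-1,k-1)B$.

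Substitute these bounds in (3), and use $c(n,k)=c(n-1,k)+2c(n-1,k-1)$. □

Chen and Moitra [6] showed that moments of logarithmic degree identify a mixture of subcubes. Their robust version loses a factor exponential in the number of subcubes, which would be too much here. Inequality (3) gives a quasi-polynomial loss instead. The base $3/2$ also appears in Goldmann's lower bound for expressing parity by conjunctions [10].

**Theorem 6** *There is an absolute constant $C$ such that every randomized method with $T$ hard calls misses a peak of height $n^{-C\log T}$ on some chain with $O(nT\log n)$ states.*

*Proof:* Put $k=\lfloor\log_{3/2}T\rfloor$, $\eta=1/(3n)$ and $\rho=\eta^2$. Choose $y$ uniformly from $[-\rho,\rho]^n$, and let
$$\psi(x)=\prod_i\frac{1+y_ix_i}{1+\rho}.$$
Two states suffice to compute $(1+\psi)/2$. The chain survives step $i$ with probability equal to the $i$th factor. It accepts if it survives every step, and otherwise accepts with probability $1/2$.

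We verify (2) with $\ell=1$. Let $v\in V_T$ be nonzero, scaled so that $\|v\|_1=1$. Write $v(y)$ for the value of its multilinear expansion at $y$. Then
$$\langle v,\psi\rangle=2^n(1+\rho)^{-n}v(y).\tag{4}$$

Choose $J$ to maximize $|\hat v(J)|\eta^{|J|}$. By Lemma 5, this maximum is at least $\eta^{2k}$. Every coefficient has absolute value at most 1, so $|J|\le2k$.

Fix the coordinates of $y$ outside $J$. In the polynomial that remains, the coefficient of $\prod_{i\in J}y_i$ is
$$\sum_{U\cap J=\emptyset}\hat v(J\cup U)\prod_{i\in U}y_i.$$
The choice of $J$ gives $|\hat v(J\cup U)|\le|\hat v(J)|\eta^{-|U|}$. The terms with $U\ne\emptyset$ therefore have total absolute value at most
$$\big((1+\eta)^n-1\big)|\hat v(J)|\le|\hat v(J)|/2.$$
So this coefficient has absolute value at least $|\hat v(J)|/2$.

For any reals $a,b$, the event $|ay_i+b|<\eta\rho|a|$ has probability at most $\eta$. Apply this to the variables of $J$ one at a time, each time to the coefficient of the product of those not yet chosen. With probability at least $1-|J|\eta\ge2/3$, we obtain
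$$|v(y)|\ge\tfrac12|\hat v(J)|\,\eta^{3|J|}\ge\tfrac12\eta^{2k+2|J|}\ge\tfrac12\eta^{6k}.$$

Since $(1+\rho)^n\le2$, equation (4) shows that (2) holds with $\beta=2^{n-2}\eta^{6k}$. Lemma 4 gives a peak of height $\Omega\big((3n)^{-6k}n^{-2}T^{-3/2}\big)$, which is at least $n^{-C\log T}$ for a suitable $C$. □

**Corollary 7** *For every randomized method making $\mathrm{poly}(n)$ hard calls, there are polytrees of size $\mathrm{poly}(n)$ on which its ratio is at least $2^{n-O(\log^2n)}$, with probability more than $3/4$.*

Greedy assignment already has ratio at most $2^n$. So in the worst case, no such method improves that guarantee by more than a quasi-polynomial factor.

### 2.5 Results for Soft Evidence

Lemma 5 fails for soft calls, since $O(n)$ of them can be combined to give any monomial. We need a background that is also rough at high degrees. It comes from the repeated random hashing used in tensor sketches [1].

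**Theorem 8** *Every randomized method with $T$ soft calls misses*

*(a) a peak of height $\Omega\big(2^{-n/2}/(n^2T)\big)$ on some chain with $O(n^2T\log n)$ states; and*

*(b) a peak of height $\Omega\big(2^{-n/2}/\sqrt{nT}\big)$ on some chain with $O(2^n)$ states.*

*Proof:* For (a), take $B_i=2n$ buckets at each level $0<i<n$, and one bucket at levels $0$ and $n$. To each pair consisting of a bucket at level $i-1$ and a value of $x_i$, assign a bucket at level $i$ and a sign. All choices are uniform and independent.

An instantiation $x$ determines a path through the buckets. Let $\psi(x)$ be the product of the signs on that path. A chain with $4n$ states computes $(1+\psi)/2$ by storing the current bucket and the product so far.

Fix a nonzero $v$. For each bucket at level $i$, add the vectors $v(x_1,\dots,x_i,\cdot)$ over the prefixes that reach it, each multiplied by its sign so far. Let $Z_i$ be the total squared Euclidean length of these sums. Then
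$$Z_0=2^n\|v\|_2^2,\qquad Z_n=\langle v,\psi\rangle^2.$$

Condition on the first $i-1$ steps. Split each bucket's vector according to $x_i$, and call the pieces $a_1,a_2,\dots$. Their squared lengths sum to $Z_{i-1}$. If piece $a_j$ receives sign $\epsilon_j$ and bucket $H_j$, then
$$Z_i=Z_{i-1}+2\sum_{j<j'}\epsilon_j\epsilon_{j'}\,[H_j=H_{j'}]\;a_j\cdot a_{j'}.$$
The summands have mean zero and are uncorrelated. So $Z_i$ has conditional mean $Z_{i-1}$ and conditional variance at most $2Z_{i-1}^2/B_i$. It follows that
$$\mathbb EZ_n=Z_0,\qquad\mathbb EZ_n^2\le3(1+1/n)^{n-1}Z_0^2<9Z_0^2.$$
By the Paley–Zygmund inequality, $Z_n\ge Z_0/2$ with probability at least $1/36$. Apply Lemma 4 with $\ell=2$ and $\beta=2^{(n-1)/2}$.

For (b), apply Lemma 3 to the $2^n$ functions $\mathbf 1_x$, with $\ell=2$ and $\kappa=2^{n/2}$. Lemma 1 represents the resulting function $G=1+\sum_x(1+\gamma_x)\mathbf 1_x+A\mathbf 1_z$. □

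Part (b) is the familiar square-root barrier for estimating the largest coordinate of a vector; compare [17]. Part (a) shows that the barrier already occurs on small polytrees.

**Corollary 9** *For $0<\epsilon<1$, no method with $\mathrm{poly}(n)$ soft calls guarantees posterior $q^{2-\epsilon}/\mathrm{poly}(n)$ with probability $2/3$. Each such method fails on polytrees of size $\mathrm{poly}(n)$.*

*Proof:* On the chain of Theorem 8(a), $q^{2-\epsilon}\ge2^{-n+\epsilon n/2}/\mathrm{poly}(n)$. With probability more than $3/4$, the output has posterior at most $3\cdot2^{-n}$. □

## 3 Approximating MAP

We now match the bounds for soft evidence. It would suffice to sample $x$ with probability proportional to $p(x)^2$. Known linear sketches do this approximately [14], but their measurements are not products over the variables, so they are not calls to the engine. Fourier search [11] can be implemented with calls, but it finds a point efficiently only if that point carries a noticeable share of $\sum_xp(x)^2$. Our algorithm needs no such assumption.

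### 3.1 Review of Enumeration

*Greedy assignment* sets each variable to its more probable value, given $\mathbf e$ and the earlier choices. It uses $2n$ hard calls and obtains posterior at least $2^{-n}$.

*Pruned enumeration* [3] takes an integer $t\ge1$. Starting from the empty prefix, it splits every incomplete prefix of posterior greater than $1/t$ into its two extensions. Fewer than $t$ prefixes of each length are split. So it uses $O(nt)$ hard calls and produces at most $nt$ leaves. Each leaf is a complete instantiation or has posterior at most $1/t$.

If $q>1/t$, the optimum is a leaf. Otherwise greedy assignment has ratio at most $2^n/t$. This proves the first two upper bounds in the table.

### 3.2 Description of the Algorithm

Let $g$ be the function that equals $p$ on the extensions of some fixed prefix, possibly empty, and is zero elsewhere. For complex numbers $\omega_1,\dots,\omega_n$ of modulus one, define
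$$F_{x_1\dots x_i}(\omega)=\sum_{x_{i+1},\dots,x_n}g(x)\prod_{j>i:\ x_j=-1}\omega_j.$$
We write $F(\omega)$ when $i=0$.

A *descent* with phases $\omega$ assigns the variables in order. At step $i$ it computes
$$a_{1}=F_{x_1\dots x_{i-1},\,1}(\omega),\qquad a_{-1}=F_{x_1\dots x_{i-1},\,-1}(\omega).$$
It then sets $x_i=b$ with probability $|a_b|^2/(|a_1|^2+|a_{-1}|^2)$. If both values are zero, it sets $x_i=1$.

Each value can be obtained from $2n+1$ soft calls. For $j>i$, put $\lambda_j(1)=1$ and
$$\lambda_j(-1)=2(1+u^2)-u^2\,\mathrm{Re}\,\omega_j+u\,\mathrm{Im}\,\omega_j.$$
Multiply in the hard evidence for $x_1,\dots,x_i$ and for the prefix defining $g$. The displayed expression is positive for real $u$, and equals $\omega_j$ at $u=\sqrt{-1}$. The answer is a polynomial in $u$ of degree at most $2n$. Interpolating it and dividing by $\Pr(\mathbf e)$ gives the required value. A descent thus takes $O(n^2)$ calls and polynomially many arithmetic operations.

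The descent is an instance of the gate-by-gate sampling rule of Bravyi, Gosset and Liu [4]. Their rule would require the initial phases to be drawn with density proportional to $|F(\omega)|^2$, which we do not know how to do. We show that uniform phases are good enough for optimization. The first step is their invariance property, written as a weighted identity.

**Lemma 10** *Let the $\omega_i$ be independent, with modulus one and mean zero. Let $P(x\mid\omega)$ be the probability that the descent outputs $x$. Then*
$$\mathbb E\big[\,|F(\omega)|^2P(x\mid\omega)\,\big]=g(x)^2.$$

*Proof:* Let $P_i$ be the probability, given $\omega$, that the first $i$ choices agree with $x$. We show by induction that the average of $|F|^2P_i$ over $\omega_1,\dots,\omega_i$ is $|F_{x_1\dots x_i}|^2$. This is immediate for $i=0$.

Write $P_i=P_{i-1}\pi$, where $\pi$ is the probability of the $i$th choice. It depends only on $\omega_{i+1},\dots,\omega_n$. By induction, averaging over the first $i-1$ phases gives
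$$\pi\,|F_{x_1\dots x_{i-1}}|^2=\pi\,|a_1+\omega_ia_{-1}|^2.$$
Averaging over $\omega_i$ then gives $\pi(|a_1|^2+|a_{-1}|^2)=|a_{x_i}|^2$. The case $i=n$ is the lemma. □

### 3.3 The Guarantee for Soft Evidence

By Lemma 10, a descent is unlikely both to start with large $|F|$ and to end at a poor instantiation. Mahler's inequality [13], whose short proof is included below, shows that $|F|$ is large reasonably often.

**Theorem 11** *Let $1\le t\le2^n$ be an integer. There is a method with $O(n^4t)$ soft calls that, on every network and with probability at least $2/3$, returns $x$ satisfying*
$$p(x)\ge\min\Big\{q,\ \frac{t\,q^2}{8(n+1)}\Big\}\qquad\text{and}\qquad\frac{q}{p(x)}\le\sqrt{\frac{8(n+1)2^n}{t}}.$$
*For $t=1$, it uses $O(n^3)$ calls.*

*Proof:* Run pruned enumeration with parameter $t$. For each incomplete leaf, run $3(n+1)$ independent descents, with phases uniform on the unit circle. Return the most probable instantiation among their outputs, the complete leaves and the greedy assignment. The number of calls is as stated, since there is only one leaf when $t=1$.

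Let $x^*$ be optimal. If it is a leaf, we are done. Otherwise, let $g$ be the restriction of $p$ to the leaf containing $x^*$. Then $\max g=q$ and $\sum_xg(x)\le1/t$.

By Jensen's formula, the average of $\log|a+\omega b|$ over the unit circle is $\log\max(|a|,|b|)$. Applying this to each phase in turn gives
$$\mathbb E\log|F|\ \ge\ \mathbb E\log|F_{x^*_1}|\ \ge\ \cdots\ \ge\ \log g(x^*)=\log q.$$
Thus $Y=\log(|F|/q)$ has nonnegative mean. Also $Y\le n$. If $\delta$ is the probability that $Y\ge-1$, then $0\le\delta n-(1-\delta)$. So $|F|\ge q/2$ with probability at least $1/(n+1)$.

Put $\theta=tq^2/(8(n+1))$. By Lemma 10, the probability that $|F|\ge q/2$ and the output has $g(x)<\theta$ is at most
$$\frac4{q^2}\sum_{x:\,g(x)<\theta}g(x)^2\ \le\ \frac{4\theta}{q^2t}\ =\ \frac1{2(n+1)}.$$
Hence each descent in this leaf reaches posterior at least $\theta$ with probability at least $1/(2(n+1))$. They all fail with probability at most $e^{-3/2}<1/3$. This proves the first bound.

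If the output has posterior at least $\theta$, its ratio is at most $8(n+1)/(tq)$. Because the greedy assignment is a candidate, the ratio is also at most $2^nq$. Taking the geometric mean gives the second bound. □

Theorem 8(b) shows that this ratio is optimal up to a factor polynomial in $n$. Corollary 9 shows that the exponent of $q$ is optimal. We also obtain a separation for exact MAP.

**Corollary 12** *Consider chains in which one instantiation has posterior at least $2^{-n/3}$ and every other has posterior at most $3\cdot2^{-n}$. For large $n$, the MAP instantiation can be found with probability $2/3$ using $O(n^3)$ soft calls. Doing so with hard calls requires $2^{\Omega(n/\log n)}$ of them.*

*Proof:* For large $n$ we have $q^2/(8(n+1))>3\cdot2^{-n}$, so Theorem 11 with $t=1$ finds the optimum. For the lower bound, apply Theorem 6 with $T=\lfloor2^{n/(3C\log n)}\rfloor$. □

### 3.4 The Descent with Hard Evidence

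One might expect that Theorem 6 could hide a single peak of height $1/\mathrm{poly}(n,T)$. It cannot, because the descent can also be run with hard calls.

**Theorem 13** *Suppose that $p(x)\le3\cdot2^{-n}$ for all $x\ne z$, and that $p(z)^2\binom nk\ge72$. Then $n2^{k+1}$ hard calls find $z$ with probability at least $2/3$.*

*Proof:* Choose $\omega$ uniformly among the vectors in $\{-1,1\}^n$ with exactly $k$ negative entries, and run one descent with $g=p$. Each of the $2n$ values it needs is, up to the common factor $\Pr(\mathbf e)$, a signed sum of at most $2^k$ hard answers.

Write $F(\omega)=\pm p(z)+D(\omega)$, where $D$ collects the terms with $x\ne z$. We have $\sum_{x\ne z}p(x)^2\le3\cdot2^{-n}$. Parseval's identity and Lemma 10 therefore give
$$\sum_\omega D(\omega)^2\le3,\qquad\sum_\omega F(\omega)^2\big(1-P(z\mid\omega)\big)\le3,$$
where both sums range over all of $\{-1,1\}^n$.

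Our choice gives each $\omega$ probability at most $1/\binom nk$. By the first inequality, $|F|<p(z)/2$ with probability at most $12/\big(p(z)^2\binom nk\big)\le1/6$. By the second, the probability that $|F|\ge p(z)/2$ and the descent misses $z$ is also at most $1/6$. □

For large $n$ and $n^2\le T\le2^{\sqrt n}$, take $k=\lfloor\log(T/(2n))\rfloor$. Then $k=\Omega(\log T)$ and $\binom nk\ge n^{k/2}$. In this range, Theorems 6 and 13 show that the greatest height at which a single peak can be hidden from $T$ hard calls is $n^{-\Theta(\log T)}$.

## 4 Conclusion

An optimizer that makes $\mathrm{poly}(n)$ calls with hard evidence on the MAP variables can lose a factor $2^{n-O(\log^2n)}$. This happens on polynomial-size polytrees, with exact inference and with MPE available. With soft evidence and random choices, the same engine yields posterior $q^2/O(n)$ on every network, and the exponent 2 is the limit of the framework.

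These results have two limitations. The networks in the lower bounds are larger than the number of calls, and the bounds do not apply to algorithms that read the CPTs. The algorithm of Theorem 11 relies on cancellation between exact answers, so we claim no guarantee when the engine is loopy belief propagation.

For randomized methods with hard evidence, we have determined the threshold for a single peak. On general networks, their best ratio lies between $2^n/n^{O(\log T)}$ and $O(n2^n/T)$, and closing this gap remains open.
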